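# Exact Conditions for Strong Convergence of a Proximal Point Algorithm for Hybrid Mappings in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We study the algorithm of Garodia, Mahdi and Wasnik for finding a minimizer of a convex function that is also a common fixed point of single-valued and multi-valued nonexpansive mappings in a Hadamard space. For solvable problems with compact values and the usual endpoint condition, we prove that it converges strongly for all data and all selections if and only if no sphere of the domain contains a path that Δ-converges to its centre. In a finite-dimensional CAT(0) cube complex, this means that no vertex link contains an infinite simple path. We then consider selections that attain a fixed fraction of the largest possible displacement. For these, closed bounded values and one solution that is a common endpoint suffice for Δ-convergence. The convergence is strong if the domain is locally finite-dimensional and satisfies a local condition on the branching of geodesics. In a CAT(0) square complex, it is strong for all such data if and only if no vertex link contains an infinite induced path.

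Key Words: Proximal point algorithm, CAT(0) space, multi-valued nonexpansive mapping, endpoint, strong convergence, cube complex.

**Contents**

1. Introduction
2. Preliminaries
3. Main Results
4. Conclusion

## 1. Introduction

Let $E$ be a nonempty closed convex subset of a complete CAT(0) space, and let $f:E\to(-\infty,\infty]$ be proper, convex and lower semi-continuous. Consider the problem of finding $p\in E$ with

$$f(p)=\min_{q\in E}f(q).\tag{1.1}$$

The proximal point algorithm of Martinet [2] and Rockafellar [3] approximates solutions of (1.1) weakly in Hilbert spaces. Güler [4] showed that the convergence need not be strong, as Genel and Lindenstrauss [5] had done for averaged iterates of a nonexpansive mapping. Bačák [6] carried the algorithm over to CAT(0) spaces, where Δ-convergence replaces weak convergence; see [7] for a recent stochastic version.

Several authors have combined (1.1) with fixed point problems for multi-valued mappings [8,9,10]. Garodia, Mahdi and Wasnik [1] treat three single-valued and three multi-valued nonexpansive mappings. They prove Δ-convergence when the values are compact and convex and every common solution is an endpoint of the multi-valued mappings. They obtain strong convergence when $E$ is compact or one of the mappings has a compactness property.

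Strong convergence can be forced by adding an anchor or viscosity term [10]. For unmodified schemes, the general results known to us assume either local compactness or an extra property of the data, such as a modulus of regularity [11]. Related results on the finite length of self-contracted curves are given in [12,13].

In this paper we determine exactly what can replace the compactness of $E$. We also show that the answer depends on how points are selected from the values of the multi-valued mappings. Call a selection *remote* if it attains a fixed fraction of the largest possible displacement. We prove the following.

1. The Δ-convergence theorem of [1] holds without convexity of the values. With remote selections, closed bounded values suffice, and only one solution has to be a common endpoint (Theorem 3.2).
2. Under the hypotheses of Theorem 3.2, convergence is always strong if and only if no sphere in $E$ contains a path that Δ-converges to its centre (Theorem 3.4). This criterion holds in every Hadamard space, and it becomes combinatorial in finite-dimensional cube complexes (Corollary 3.5).
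3. Remote selections give strong convergence beyond this threshold. It suffices that $E$ is locally finite-dimensional with compact branching (Theorem 3.8). For square complexes we again find a necessary and sufficient condition (Theorem 3.9).

The use of farthest points and asymptotic centres to find endpoints is due to Panyanak [14,15]; see also Saejung [16]. Theorem 3.2 combines this idea with the standard Fejér argument, and our main contributions are items 2 and 3. Turning a vector slowly by projections onto nearby rays is familiar from Hilbert space counterexamples such as Hundal's [17]. We show that it can be done along any Lipschitz path on a sphere of a CAT(0) space. Cones over graphs were used for examples on Δ-convergence by Lytchak and Petrunin [18].

## 2. Preliminaries

Standard facts on CAT(0) spaces can be found in [19,20]. The set $E$ is itself a Hadamard space, that is, a complete CAT(0) space. All balls and spheres are taken in $E$. We write $(1-s)x\oplus sy$ for the point of the segment $[x,y]$ at distance $s\,d(x,y)$ from $x$. Then

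$$d((1-s)x\oplus sy,(1-s)x'\oplus sy')\le(1-s)d(x,x')+s\,d(y,y'),\tag{2.1}$$

$$d^2((1-s)x\oplus sy,v)\le(1-s)d^2(x,v)+s\,d^2(y,v)-s(1-s)d^2(x,y).\tag{2.2}$$

The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, is constant on $[x,P_Cx]$, and satisfies

$$d^2(x,P_Cx)+d^2(P_Cx,y)\le d^2(x,y)\qquad(y\in C).\tag{2.3}$$

For positive weights with sum one, put $\alpha x\oplus\beta y\oplus\gamma z=(1-\gamma)m\oplus\gamma z$, where $m=\frac{\alpha}{\alpha+\beta}x\oplus\frac{\beta}{\alpha+\beta}y$.

**Lemma 2.1** *If $\alpha,\beta,\gamma\ge a>0$ and $u=\alpha x\oplus\beta y\oplus\gamma z$, then for every $v$,*

$$d^2(u,v)\le\alpha d^2(x,v)+\beta d^2(y,v)+\gamma d^2(z,v)-\tfrac{a^2}{2}\operatorname{diam}^2\{x,y,z\}.$$

**Proof.** Two applications of (2.2) give the inequality with the subtracted term $a^2(d^2(x,y)+d^2(m,z))$. Now use $\operatorname{diam}\{x,y,z\}\le d(x,y)+d(m,z)$. ∎

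**Definition 1** *The asymptotic centre of a bounded sequence $\{x_t\}$ is the unique minimizer of $y\mapsto\limsup_t d(y,x_t)$. The sequence Δ-converges to $p$ if $p$ is the asymptotic centre of each of its subsequences.*

Every bounded sequence in $E$ has a subsequence that Δ-converges to a point of $E$ [20].

**Lemma 2.2** *A bounded sequence $\{x_t\}$ Δ-converges to $p$ if and only if*

$$\liminf_t\,[d(y,x_t)-d(p,x_t)]\ge0\quad\text{for all }y\in E.\tag{2.4}$$

*In that case:*

*(i) $\liminf_t[d^2(y,x_t)-d^2(p,x_t)]\ge d^2(y,p)$ for all $y\in E$;*

*(ii) every sequence $\{z_t\}$ with $\operatorname{dist}(z_t,[p,x_t])\to0$ Δ-converges to $p$.*

**Proof.** If (2.4) holds, then $p$ is the asymptotic centre of every subsequence. For the converse, pass to subsequences along which both distances converge. For (i), apply (2.4) to $(1-s)p\oplus sy$, use (2.2), divide by $s$ and let $s\to0$. For (ii), observe that $d(y,z)-d(p,z)\ge d(y,x_t)-d(p,x_t)$ whenever $z\in[p,x_t]$. ∎

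For $\mu>0$, the resolvent $J_\mu x$ is the minimizer of $f+\frac1{2\mu}d^2(\cdot,x)$.

**Lemma 2.3** ([20]; see also [1, Lemmas 2.7–2.9]) *The mapping $J_\mu$ is nonexpansive, its fixed points are the minimizers of $f$, and*

$$2\mu\,(f(J_\mu x)-f(y))+d^2(x,J_\mu x)\le d^2(x,y)-d^2(J_\mu x,y)\qquad(x,y\in E).$$

Let $CB(E)$ be the family of nonempty closed bounded subsets of $E$, with the Hausdorff distance $H$. Put $R(x,A)=\sup_{y\in A}d(x,y)$.

**Definition 2** *A mapping $T:E\to CB(E)$ is nonexpansive if $H(Tx,Ty)\le d(x,y)$ for all $x,y$. Its fixed point set is $F(T)=\{x:x\in Tx\}$, and its endpoint set is $\operatorname{End}(T)=\{x:Tx=\{x\}\}$.*

We regard single-valued mappings as a special case. If $T$ is nonexpansive, then $\operatorname{dist}(x,Tx)$ and $R(x,Tx)$ are 2-Lipschitz functions of $x$, and

$$d(v,z)\le d(x,z)+R(z,Tz)\qquad(x,z\in E,\ v\in Tx).\tag{2.5}$$

**Definition 3** *A spiral with centre $p$ and radius $\rho>0$ is a continuous path $c:[0,\infty)\to E$ such that $d(c(s),p)=\rho$ for all $s$, and $\{c(s_k)\}$ Δ-converges to $p$ whenever $s_k\to\infty$.*

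Locally compact Hadamard spaces have no spirals, because Δ-convergence is strong there. Complete $\mathbb R$-trees have none, because their spheres are totally disconnected.

**Lemma 2.4** *Suppose that $\{x_t\}$ Δ-converges to $p$, that $d(x_t,x_{t+1})\to0$, and that $\lim_t d(x_t,p)>\rho>0$. Let $x(s)$ be the polygonal path with $x(t)=x_t$, and let $c(s)$ be its projection onto the closed ball $\bar B(p,\rho)$. Then, from some time on, $c$ is a Lipschitz spiral with centre $p$ and radius $\rho$. In particular, any spiral gives rise to Lipschitz spirals with the same centre and every smaller radius.*

**Proof.** For large $s$, the point $c(s)$ lies on $[p,x(s)]$ at distance $\rho$ from $p$. Its distance from $[p,x_{\lfloor s\rfloor}]$ tends to zero, so Lemma 2.2(ii) applies. For the last assertion, sample the given spiral with steps tending to zero. ∎

Put $\Phi_{z,\tau}(x)=(1-\tau)z\oplus\tau x$. A *$\delta$-chain* is a finite sequence whose consecutive points are at distance at most $\delta$.

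**Definition 4** *A convex set $D$ has compact branching if, for all $\tau\in(0,1)$ and $\varepsilon>0$, there are $\delta>0$ and $N\in\mathbb N$ with the following property. Whenever $z\in D$ and $K$ is a $\delta$-chain in $D$ with $\operatorname{diam}\Phi_{z,\tau}(K)\le\delta$, the chain $K$ has at most $N$ points with mutual distances at least $\varepsilon$.*

Informally, a connected family of prolongations of one segment must be totally bounded. Compact convex sets and convex subsets of Hilbert spaces have this property.

Following [21], we call $D$ *finite-dimensional* if the covering dimensions of its compact subsets are bounded. We use Lebesgue's covering theorem in the following form.

**Lemma 2.5** ([22]) *If a continuous map from $[0,1]^j$ to a metric space sends each pair of opposite faces to disjoint sets, then its image has covering dimension at least $j$.*

Finally, we recall the local structure of a CAT(0) cube complex of finite dimension $n$ [19, Chapters I.7 and II.5]. A small closed ball about a point $p$ is isometric to a ball about the apex of the Euclidean cone over the link $L_p$. This link is a flag complex with edges of length $\pi/2$, and the cone is a union of orthants.

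A point $x$ of the cone has coordinates $x_v\ge0$, indexed by the vertices of $L_p$. At most $n$ of them are nonzero, the corresponding vertices are pairwise adjacent, and $d^2(x,p)=\sum_v x_v^2$. The coordinate map into $\ell^2$ is 1-Lipschitz. If $p$ is not a vertex, then $L_p$ is the join of a finite complex with a subcomplex of a vertex link.

A *ray* in a link is an infinite sequence of distinct vertices in which consecutive ones are adjacent. It is *induced* if no other two of its vertices are adjacent.

## 3. Main Results

Throughout, $G_n:E\to E$ and $S_n:E\to CB(E)$, $n=1,2,3$, are nonexpansive, and $f$ is proper, convex and lower semi-continuous. Starting from $p_1\in E$, the algorithm of [1] is

$$\begin{cases}
w_t=J_{\lambda_t}p_t,\\
r_t=\alpha_tp_t\oplus\beta_tw_t'\oplus\gamma_tw_t'',& w_t'\in S_1p_t,\ \ w_t''\in S_2w_t,\\
q_t=\psi_tp_t\oplus\kappa_tw_t'''\oplus\phi_tG_1p_t,& w_t'''\in S_3r_t,\\
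p_{t+1}=\delta_tG_1p_t\oplus\eta_tG_2p_t\oplus\xi_tG_3q_t.
\end{cases}\tag{3.1}$$

The membership conditions are not displayed in [1], but they are the ones used in its proofs. We fix arbitrary parameter sequences such that $\lambda_t\ge\lambda>0$, the weights in each line sum to one, and all weights are at least some $a>0$.

The selections from $S_n$ are *remote* if there is $\theta>0$ such that every point $v$ selected from a value $S_nx$ satisfies

$$d(x,v)\ge\theta R(x,S_nx).$$

Such selections exist for every $\theta\in(0,1)$. For $I\subset\{1,2,3\}$, put

$$\Omega_I=\arg\min f\cap\bigcap_{n=1}^3F(G_n)\cap\bigcap_{n\notin I}F(S_n)\cap\bigcap_{n\in I}\operatorname{End}(S_n).$$

Write $\Omega=\Omega_\emptyset$ and $\Omega^*=\Omega_{\{1,2,3\}}$. The hypothesis on solutions in [1] is $\Omega=\Omega^*\ne\emptyset$.

**Theorem 3.1** *If $\Omega^*\neq\emptyset$, then:*

*(i) $d(p_t,x)$ is nonincreasing for each $x\in\Omega^*$, and $d(p_t,p_{t+1})\to0$;*

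*(ii) $d(p_t,G_np_t)\to0$ and $\operatorname{dist}(p_t,S_np_t)\to0$ for $n=1,2,3$;*

*(iii) $R(p_t,S_np_t)\to0$ if the selections from $S_n$ are remote;*

*(iv) $d(p_t,J_\mu p_t)\to0$ for every $\mu>0$.*

**Proof.** Fix $x\in\Omega^*$ and write $e_t(y)=d^2(p_t,x)-d^2(y,x)$. Lemmas 2.1 and 2.3, together with (2.5) for $z=x$, give

$$\begin{aligned}
e_t(w_t)&\ge d^2(p_t,w_t)+2\lambda\,(f(w_t)-\min f),\\
e_t(r_t)&\ge a\,e_t(w_t)+\tfrac{a^2}2\operatorname{diam}^2\{p_t,w_t',w_t''\},\\
e_t(q_t)&\ge a\,e_t(r_t)+\tfrac{a^2}2\operatorname{diam}^2\{p_t,w_t''',G_1p_t\},\\
e_t(p_{t+1})&\ge a\,e_t(q_t)+\tfrac{a^2}2\operatorname{diam}^2\{G_1p_t,G_2p_t,G_3q_t\}.
\end{aligned}$$

Thus $d(p_t,x)$ is nonincreasing, $e_t(p_{t+1})\to0$, and every term on the right tends to zero. It follows that all points occurring in step $t$ are at distance $o(1)$ from $p_t$. Since the residuals are 2-Lipschitz, this proves (i)–(iii).

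By the definition of $J_\mu$, we have $d^2(w_t,J_\mu w_t)\le2\mu(f(w_t)-\min f)\to0$. This gives (iv). ∎

**Theorem 3.2** *Let $I\subset\{1,2,3\}$. Suppose that the selections from $S_n$ are remote for $n\in I$, that $S_n$ has compact values for $n\notin I$, and that $\Omega_I=\Omega^*\ne\emptyset$. Then $\{p_t\}$ Δ-converges to a point of $\Omega^*$.*

The case $I=\emptyset$ contains [1, Theorem 3.2]. When all selections are remote, the only remaining hypothesis is $\Omega^*\ne\emptyset$.

**Proof.** Let a subsequence $\{z_m\}$ Δ-converge to $v$. Suppose that $T$ is nonexpansive and $R(z_m,Tz_m)\to0$. For $y\in Tv$, inequality (2.5) gives $d(y,z_m)\le d(v,z_m)+o(1)$, so $y=v$ by Lemma 2.2(i). By Theorem 3.1, this applies to each $G_n$, to $J_\lambda$, and to $S_n$ for $n\in I$.

For $n\notin I$, choose $y_m\in S_nv$ nearest to $z_m$. Then $d(y_m,z_m)\le d(v,z_m)+o(1)$. A subsequence of $\{y_m\}$ converges to some $y\in S_nv$, and again $y=v$. Hence $v\in\Omega_I=\Omega^*$.

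If $v'$ is another subsequential Δ-limit, then $d^2(v',p_t)-d^2(v,p_t)$ converges. By Lemma 2.2(i), its limit is at least $d^2(v,v')$ and at most $-d^2(v,v')$. So $v=v'$. Every subsequence therefore has a further subsequence that Δ-converges to $v$, and (2.4) follows. ∎

To decide when the convergence is strong, we first show that the algorithm can follow any Lipschitz path on a sphere while staying away from the centre.

**Lemma 3.3** *Let $c:[0,\infty)\to E$ be Lipschitz, with $d(c(s),p)=\rho>0$ for all $s$. There are $s_k\to\infty$ and $\varepsilon_k\in(0,1)$ with the following property. Put*

$$C_k=[p,c(s_k)],\qquad T_kx=\varepsilon_kp\oplus(1-\varepsilon_k)P_{C_k}x,\qquad Sx=\{p\}\cup\{T_kx:k\ge1\}.$$

*Take $f=0$ and $S_3=S$, and let the other five mappings be the identity. Then some sequence generated by (3.1) has a subsequence $\{p_{t_k}\}$ with*

$$d(p_{t_k},y_k)\le\rho/4,\quad\text{where }y_k\in C_k\text{ and }d(y_k,p)\ge\rho/2.\tag{3.2}$$

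*Moreover, $H(Sx,Sy)\le d(x,y)$ for all $x,y$, and $F(S)=\operatorname{End}(S)=\{p\}$.*

**Proof.** Write $|x|=d(x,p)$. The last assertion holds because each $T_k$ is nonexpansive, fixes $p$, and satisfies $|T_kx|<|x|$ for $x\ne p$.

*Step 1: exact projections.* Given $0=s_0<s_1<\cdots$, put $y_0=c(0)$ and $y_k=P_{C_k}y_{k-1}$. Let $b_k=|y_{k-1}|-|y_k|\ge0$. Let $h$ be the length of $c$ on $[s_{k-1},s_k]$, and let $d_k=d(c(s_{k-1}),c(s_k))$. We claim that

$$b_k^4\le8h^3(h-d_k).\tag{3.3}$$

Assume that $b_k>0$. Put $x=y_{k-1}$, and let $u\in C_k$ satisfy $|u|=|x|$. Then $d(u,y_k)=b_k$. By (2.3) and (2.1),

$$d^2(x,y_k)+b_k^2\le d^2(x,u)\le h^2.$$

Set $\nu=b_k^2/h^2\in(0,1]$ and $z=(1-\nu)u\oplus\nu x$. By (2.2),

$$d^2(z,y_k)\le(1-2\nu)b_k^2+\nu^2d^2(x,u)\le(1-\nu)b_k^2.$$

Hence $|z|\le|y_k|+(1-\nu/2)b_k=|x|-\nu b_k/2$. The point $z'=(1-\nu)c(s_k)\oplus\nu c(s_{k-1})$ is within $\rho-|x|$ of $z$, by (2.1). Therefore $|z'|\le\rho-\nu b_k/2$.

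Let $z''$ be the point of the arc at arc length $\nu h$ from $c(s_k)$. Since $|z''|=\rho$, another application of (2.2) gives

$$\nu^2b_k^2/4\le d^2(z',z'')\le\nu(1-\nu)(h^2-d_k^2)\le2\nu h(h-d_k).$$

This proves (3.3).

Now divide $c|_{[j,j+1]}$, of length $L$, into $N$ arcs of length $h=L/N$. By (3.3) and Hölder's inequality, the sums over these arcs satisfy

$$\sum b_k\le\Big(8L^3\big(L-\sum d_k\big)\Big)^{1/4}.$$

As $N\to\infty$, the lengths $\sum d_k$ of the inscribed polygons tend to $L$. For each $j\ge0$, choose $N$ so that $\sum b_k\le2^{-j-2}\rho$. This defines $s_k\to\infty$ with $|y_k|\ge\rho/2$ for all $k$.

*Step 2: the algorithm.* For the chosen data, (3.1) becomes

$$p_{t+1}=(1-\xi_t\kappa_t)p_t\oplus\xi_t\kappa_tw_t''',\qquad w_t'''\in Sp_t.$$

Choose $n_k$ with $(1-a^2)^{n_k}\le2^{-k-3}$, and set $\varepsilon_k=2^{-k-3}/n_k$. Start at $p_1=y_0$. For $k=1,2,\dots$, perform a block of $n_k$ steps with $w_t'''=T_kp_t$. All iterates lie in $\bar B(p,\rho)$.

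If $P_{C_k}$ were used instead of $T_k$, a block starting at $x$ would move along $[x,P_{C_k}x]$ and end within $2^{-k-3}\rho$ of $P_{C_k}x$. Each step is nonexpansive, and using $T_k$ changes it by at most $\varepsilon_k\rho$. So the actual block ends within $2^{-k-2}\rho$ of $P_{C_k}x$. As the projections are nonexpansive, the accumulated error is at most $\sum_{k\ge1}2^{-k-2}\rho=\rho/4$. This proves (3.2). ∎

**Theorem 3.4** *The following statements are equivalent.*

*(i) $E$ contains no spiral.*

*(ii) Every sequence generated by (3.1) under the hypotheses of Theorem 3.2 converges strongly to a point of $\Omega^*$.*

*(iii) Every sequence generated by (3.1) converges strongly whenever the $S_n$ have compact values and $\Omega=\Omega^*\ne\emptyset$.*

*If finite subsets of $E$ have compact closed convex hulls, the equivalence also holds with "compact convex values" in (iii).*

**Proof.** Assume (i), and let $p$ be the Δ-limit given by Theorem 3.2. If $\lim_t d(p_t,p)>0$, then Theorem 3.1(i) and Lemma 2.4 produce a spiral. Hence (ii) holds. Clearly (ii) implies (iii).

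Suppose that $E$ contains a spiral $c$ with centre $p$. By Lemma 2.4 we may take $c$ to be Lipschitz, so Lemma 3.3 applies. We check that $S$ has compact values. For $x\in E$, the points $z_k=P_{C_k}x$ Δ-converge to $p$ by Lemma 2.2(ii). Lemma 2.2(i) and (2.3) give

$$d^2(x,p)\le\liminf_k\,[d^2(x,z_k)-d^2(p,z_k)]\le d^2(x,p)-2\limsup_kd^2(p,z_k).$$

Thus $T_kx\to p$, and $Sx$ is compact. We have $\Omega=\Omega^*=\{p\}$, so the sequence of Lemma 3.3 Δ-converges to $p$. By (3.2), it does not converge strongly. Hence (iii) fails.

For the last assertion, replace $Sx$ by its closed convex hull. Closed neighbourhoods of convex sets are convex, so taking hulls does not increase $H$. The new mapping is therefore nonexpansive, and approximating $Sx$ by finite sets shows that its values are compact. For $x\ne p$, the compact set $Sx$ lies in a closed ball about $p$ of radius less than $d(x,p)$, and so does its hull. Thus $p$ is still the only fixed point, and the same sequence is admissible. ∎

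**Corollary 3.5** *Let $E$ be a finite-dimensional CAT(0) cube complex. The statements of Theorem 3.4, including the version with compact convex values, hold if and only if no vertex link contains a ray.*

**Proof.** Every finite set lies in a finite convex subcomplex, so its closed convex hull is compact.

Suppose that the link of a vertex $p$ contains a ray, and let $c$ run along it on a small sphere of radius $\rho$ about $p$. For $y\in\bar B(p,\rho)$, the coordinate supports of $y$ and $c(s)$ are eventually disjoint, and then $d(y,c(s))\ge\rho$. Projection onto the ball extends this conclusion to all $y\in E$. By (2.4), $c$ is a spiral.

Conversely, let $c$ be a spiral with centre $p$. By Lemma 2.4, we may assume that its radius $\rho$ is small. For each vertex $v$ of $L_p$,

$$c(s)_v\to0\quad\text{as }s\to\infty.\tag{3.4}$$

Indeed, suppose that $c(s_k)_v\ge\varepsilon>0$ with $s_k\to\infty$. The point $y$ with sole nonzero coordinate $y_v=\varepsilon$ then satisfies $d^2(y,c(s_k))\le\rho^2-\varepsilon^2$, contrary to (2.4).

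Let $n=\dim E$. Choose $s_i\to\infty$ with $d(c(s_i),c(s_{i+1}))<\rho/\sqrt n$, and choose $v_i$ with $c(s_i)_{v_i}\ge\rho/\sqrt n$. Both $v_i$ and $v_{i+1}$ belong to the support of $c(s_{i+1})$, so they are equal or adjacent. By (3.4), this walk visits each vertex finitely often. Erasing loops gives a ray in $L_p$, and a tail of that ray lies in a vertex link. ∎

**Example 3.6** Remoteness cannot be omitted from Theorem 3.2 for noncompact values. Let $e_0,e_1,\dots$ be the standard basis of $E=\ell^2$, and let $u(s)$ run at unit speed along the quarter circles joining $e_1,e_2,e_3,\dots$. Apply Lemma 3.3 with $p=0$ and $c(s)=(e_0+u(s))/\sqrt2$.

Each $T_kx$ is a multiple of $c(s_k)$, and the unit vectors $u(s_k)$ tend weakly to zero. So the only possible norm cluster point of $\{T_kx\}$ is $0$, and $Sx\in CB(E)$. We have $\Omega=\Omega^*=\{0\}$, whereas (3.2) gives

$$\langle p_{t_k},e_0\rangle\ge\tfrac1{2\sqrt2}-\tfrac14>0.$$

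Thus $\{p_t\}$ does not converge weakly to a point of $\Omega$. In particular, [1, Corollary 3.5], which is stated for closed bounded values, fails for unrestricted selections. By Theorem 3.2, it is true for remote ones.

We now turn to strong convergence with remote selections. Let $\mathcal A$ be the family of bounded sequences $\{z_m\}$ in $E$ such that $R(z_m,Tz_m)\to0$ for each of the mappings $T=G_n$, $T=S_n$ and $T=J_\mu$, $\mu>0$. This family is closed under taking subsequences.

**Lemma 3.7** *Suppose that $\Omega^*\ne\emptyset$ and all selections are remote. Then:*

*(i) $\mathcal A$ contains $\{p_t\}$ and every constant sequence in $\Omega^*$;*

*(ii) if $\{y_m\},\{z_m\}\in\mathcal A$ and $\operatorname{dist}(u_m,[y_m,z_m])\to0$, then $\{u_m\}\in\mathcal A$;*

*(iii) if $\{z_m\}\in\mathcal A$ and $t\le t'$, then $\limsup_m[d(p_{t'},z_m)-d(p_t,z_m)]\le0$.*

**Proof.** Part (i) follows from Theorem 3.1. In (ii) we may assume that $u_m=(1-s_m)y_m\oplus s_mz_m$. Put $l_m=d(y_m,z_m)$. By (2.5), uniformly for $v\in Tu_m$,

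$$d(v,y_m)\le s_ml_m+o(1),\qquad d(v,z_m)\le(1-s_m)l_m+o(1).$$

Substitution in (2.2) gives $d^2(v,u_m)\le o(1)$.

For (iii), fix $t$ and apply (2.5) and (2.1) to the four lines of (3.1) in turn. Each of $w_t,r_t,q_t,p_{t+1}$ is within $d(p_t,z_m)+o(1)$ of $z_m$ as $m\to\infty$. Induction on $t'$ completes the proof. ∎

**Theorem 3.8** *Suppose that $\Omega^*\ne\emptyset$ and all selections are remote, and let $p$ be the Δ-limit of $\{p_t\}$. If some ball $D=\bar B(p,\rho)$, $\rho>0$, is finite-dimensional and has compact branching, then $p_t\to p$ strongly.*

**Proof.** Suppose that $\ell=\lim_t d(p_t,p)>0$. We shall construct maps as in Lemma 2.5, with values in $D$, for every $j$.

Put $M=d(p_1,p)$, choose $\mu\in(0,1)$ with $\mu M\le\rho/2$, and set $\varepsilon=\mu\ell/4$. The points $\Phi_{p,\mu}(p_t)$ Δ-converge to $p$, and their distances from $p$ tend to $4\varepsilon$. By (2.4), there is an infinite set $\Lambda$ of indices on which their mutual distances are at least $3\varepsilon$. Hence, for every $z\in\bar B(p,\varepsilon)$, all points $\Phi_{z,\mu}(p_t)$ lie in $D$, and those with $t\in\Lambda$ have mutual distances at least $\varepsilon$.

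*Step 1.* Let $0<\tau<\mu$. We show that there are no sequences $z_m\in\bar B(p,\varepsilon)$ and $y_m\in E$ with

$$\lim_{t\to\infty}\limsup_{m\to\infty}d(\Phi_{z_m,\tau}(p_t),y_m)=0.\tag{3.5}$$

Suppose that such sequences exist. Take $\delta$ and $N$ from Definition 4 for $\tau/\mu$ and $\varepsilon$. Choose $t_0$ so that, for $t\ge t_0$, we have $d(p_t,p_{t+1})\le\delta$ and the upper limit in (3.5) is less than $\delta/2$. Choose $t_1$ so that $[t_0,t_1]$ contains $N+1$ elements of $\Lambda$.

For large $m$, the points $\Phi_{z_m,\mu}(p_t)$, $t_0\le t\le t_1$, form a $\delta$-chain in $D$ whose image under $\Phi_{z_m,\tau/\mu}$ lies in $\bar B(y_m,\delta/2)$. This contradicts Definition 4.

*Step 2.* We prove the following assertion by induction on $j$. There are $\varepsilon_j<\varepsilon$, $b_j>0$, and maps $\sigma_m:[0,1]^j\to\bar B(p,\varepsilon_j)$, $m\in\mathbb N$, with a common Lipschitz constant, such that:

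- $\{\sigma_m(u)\}_m\in\mathcal A$ for every $u$;
- each $\sigma_m$ sends opposite faces to sets at distance at least $b_j$.

For $j=0$, take $\sigma_m=p$, $\varepsilon_0=0$ and $b_0=1$. Given the maps for $j$, choose $\tau\in(0,\mu)$ with

$$\tau(M+\varepsilon)<\min\{b_j/3,\ \varepsilon-\varepsilon_j\}.\tag{3.6}$$

By the Arzelà–Ascoli theorem and a diagonal argument, we may pass to a subsequence in $m$ so that, for every $t$, the following limits exist uniformly in $u,v$:

$$\begin{aligned}
k(u,v)&=\lim_m d(\sigma_m(u),\sigma_m(v)),\\
h_t(u)&=\lim_m d(p_t,\sigma_m(u)),\\
g_t(u,v)&=\lim_m d\big(\Phi_{\sigma_m(u),\tau}(p_t),\sigma_m(v)\big).
\end{aligned}$$

These functions are Lipschitz, uniformly in $t$. By Lemma 3.7(iii), $h_t(u)$ is nonincreasing in $t$. Let $h(u)$ be its limit.

We claim that $\liminf_t\min g_t>0$. Otherwise, compactness gives a pair $(u,v)$ with $\liminf_tg_t(u,v)=0$. The triangle inequality gives

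$$|k(u,v)-\tau h_t(u)|\le g_t(u,v),\qquad|h_t(v)-(1-\tau)h_t(u)|\le g_t(u,v).$$

Hence $k(u,v)=\tau h(u)$ and $h(v)=(1-\tau)h(u)$. By (2.2),

$$g_t(u,v)^2\le(1-\tau)k(u,v)^2+\tau h_t(v)^2-\tau(1-\tau)h_t(u)^2,$$

and the right side tends to zero along the whole sequence of indices $t$. This is (3.5) with $z_m=\sigma_m(u)$ and $y_m=\sigma_m(v)$, which is impossible. The claim follows.

We can therefore choose $b>0$ and strictly increasing sequences $t_i,m_i$ such that

$$d\big(\Phi_{\sigma_{m_i}(u),\tau}(p_{t_i}),\sigma_{m_i}(v)\big)\ge b\quad\text{for all }u,v,i.$$

Define

$$\sigma_i'(u,s)=(1-\tau s)\sigma_{m_i}(u)\oplus\tau s\,p_{t_i},\qquad(u,s)\in[0,1]^j\times[0,1].$$

These maps have a common Lipschitz constant, and $\{\sigma_i'(u,s)\}_i\in\mathcal A$ by Lemma 3.7. The images of the faces $s=0$ and $s=1$ are at distance at least $b$. Also, $\sigma_i'(u,s)$ is within $\tau(M+\varepsilon)$ of $\sigma_{m_i}(u)$. By (3.6), the images of the other opposite faces remain at distance at least $b_j/3$, and we may take $\varepsilon_{j+1}=\varepsilon_j+\tau(M+\varepsilon)$. This completes the induction.

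By Lemma 2.5, $D$ has compact subsets of arbitrarily large dimension, a contradiction. ∎

Finite dimension cannot be omitted. The Hilbert space example of [5] is an instance of (3.1) in which $\xi_t=1/2$ and only $G_3$ is nontrivial. The next theorem shows that compact branching cannot be omitted either, and it settles the case of cube complexes of dimension at most two.

**Theorem 3.9** *Let $E$ be a CAT(0) square complex. The following statements are equivalent.*

*(i) No vertex link contains an induced ray.*

*(ii) Whenever $\Omega^*\ne\emptyset$, every sequence generated by (3.1) with remote selections converges strongly to a point of $\Omega^*$.*

*If (i) fails, then (ii) already fails for single-valued mappings.*

**Proof.** Suppose that (ii) fails for a sequence with Δ-limit $p$, and write $|x|=d(x,p)$. Choose a small $\rho<\lim_t|p_t|$. Let $x(s)$ and $c(s)$ be the paths that Lemma 2.4 associates with $\{p_t\}$.

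Regard the spiral $c$ as a path in the triangle-free graph $L_p$. By (3.4), it eventually avoids any given vertex and cannot remain in one edge. It therefore passes through vertices $v_1,v_2,\dots$ at times $s_1<s_2<\cdots\to\infty$. Consecutive vertices are adjacent, and each vertex occurs finitely often.

Suppose that $v_i$ has infinitely many distinct neighbours $v_{j_m}\neq v_{i+1}$, with $j_m\to\infty$. Put $z_m=c(s_{j_m})$. By Lemma 3.7(i) and (ii), $\{z_m\}\in\mathcal A$. Since $d(c(s_i),z_m)=\sqrt2\rho$,

$$d(x(s_i),z_m)\le|x(s_i)|+(\sqrt2-1)\rho.$$

There are no triangles, so $v_{i+1}$ and $v_{j_m}$ are not adjacent. They make the angle $\pi$ at $p$, and thus

$$d(x(s_{i+1}),z_m)=|x(s_{i+1})|+\rho.$$

Lemma 3.7(iii), with $t=\lfloor s_i\rfloor$ and $t'=\lfloor s_{i+1}\rfloor$, now gives

$$(2-\sqrt2)\rho\le|x(s_i)|-|x(s_{i+1})|+2\sup_{t\ge s_i-1}d(p_t,p_{t+1}).$$

The right side tends to zero as $i\to\infty$, so this can happen for only finitely many $i$.

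Consequently, for large $i_0$, the subgraph induced on $\{v_i:i\ge i_0\}$ is infinite, connected and locally finite. By König's lemma it contains a geodesic ray, and such a ray is induced. In a square complex only the link of a vertex can contain a ray. Hence (i) fails.

Conversely, suppose that the link of a vertex $p$ contains an induced ray. Parametrize it by arc length $\omega\ge0$. A geodesic of length less than $\pi$ in the link meets at most two vertices. If it joins two points of the induced ray, it must therefore stay in that ray. So, for small $\rho$, the sector

$$B=\{(\varrho,\omega):0\le\varrho\le\rho,\ \omega\ge0\}$$

over the ray is closed and convex in $E$. Its metric is given by

$$d^2=\varrho^2+\varrho'^2-2\varrho\varrho'\cos\min\{|\omega-\omega'|,\pi\}.$$

The function $\omega\mapsto\omega+e^{-\omega}$ is 1-Lipschitz on $[0,\infty)$. Hence $T(\varrho,\omega)=(\varrho,\omega+e^{-\omega})$ is nonexpansive on $B$, and its only fixed point is $p$. Take $G_3=TP_B$ and $f=0$, and let the other mappings be the identity. Then $\Omega^*=\{p\}$.

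Start at $p_1=(\rho,0)$, and write $p_t=(\varrho_t,\omega_t)$ and $b_t=e^{-\omega_t}\le1$. The step $p_{t+1}=(1-\xi_t)p_t\oplus\xi_tTp_t$ takes place in a flat sector of angle $b_t$, so

$$\varrho_{t+1}\ge\varrho_t\cos(b_t/2),\qquad ab_t/2\le\xi_t\sin b_t\le\omega_{t+1}-\omega_t\le1.$$

It follows that

$$\sum_tb_t^2\le\frac2a\sum_te^{-\omega_t}(\omega_{t+1}-\omega_t)\le\frac{2e}a\int_0^\infty e^{-\omega}\,d\omega<\infty.$$

Therefore $\inf_t\varrho_t>0$, and (ii) fails. ∎

For example, let $E$ be the product of two regular trees of infinite degree. Its vertex links are complete bipartite graphs with two infinite parts, which contain rays but no induced rays. Thus remote selections always give strong convergence when $\Omega^*\neq\emptyset$. By Corollary 3.5, unrestricted selections can fail to do so, even under all the hypotheses of [1, Theorem 3.2].

We end with a class of spaces of arbitrary finite dimension to which Theorem 3.8 applies.

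**Corollary 3.10** *Suppose that each point of $E$ is the centre of a ball isometric to a convex subset of some product $Y\times Z$, where $Y$ is a finite-dimensional locally compact Hadamard space and $Z$ is a Euclidean building. If $\Omega^*\ne\emptyset$ and all selections are remote, then $\{p_t\}$ converges strongly to a point of $\Omega^*$.*

**Proof.** Let $Z$ have apartments $\mathbb R^n$ and finite Weyl group $W$. We use the following standard facts ([23, Section 4], [24]).

- The space $Z$ has dimension $n$.
- Any two points $z,x$ lie in an apartment, and their difference there defines an element $\sigma(z,x)\in\mathbb R^n/W$ that is 1-Lipschitz in $x$.
- Two segments issuing from one point have initial pieces in a common apartment.

Fix $z\in Z$ and a nonzero orbit $v\in\mathbb R^n/W$. Let $\omega>0$ be the least angle between distinct vectors of $v$, with $\omega=\pi$ if there is only one. For $x,y$ with $\sigma(z,x)=\sigma(z,y)=v$, let $u(x,y)$ be their common distance from the last common point of $[z,x]$ and $[z,y]$. Then $u$ is an ultrametric. If $x\neq y$, the two segments separate at an angle of at least $\omega$, so

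$$2\sin(\omega/2)\,u(x,y)\le d(x,y)\le2u(x,y).$$

Thus a $\delta$-chain in $\{x:\sigma(z,x)=v\}$ has diameter at most $\delta/\sin(\omega/2)$. A similar property of fibres is used in [25].

Now fix $\tau\in(0,1)$. Consider points $z_k$ and $\delta_k$-chains $K_k$ in a bounded part of $Z$, with $\operatorname{diam}\Phi_{z_k,\tau}(K_k)\le\delta_k\to0$. Since $\sigma(z,\Phi_{z,\tau}(x))=\tau\sigma(z,x)$, every subsequence has a further subsequence along which the sets $\sigma(z_k,K_k)$ converge to a single $v$. Move each $x\in K_k$ by a uniformly vanishing distance, inside an apartment containing $z_k$ and $x$, so that $\sigma(z_k,x)=v$. The preceding paragraph then gives $\operatorname{diam}K_k\to0$; for $v=0$ this is immediate.

Hence, for $\delta$ small enough, a chain as in Definition 4 in a given bounded convex subset of $Y\times Z$ projects to a set of diameter at most $\varepsilon/2$ in $Z$. Its $\varepsilon$-separated points project to $\varepsilon/2$-separated points in a fixed compact subset of $Y$, so their number is bounded. This proves compact branching. The product is finite-dimensional, and Theorem 3.8 applies. ∎

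The cone over a spherical building is a Euclidean building, and the cone over a join is the product of the cones. The corollary therefore covers every piecewise Euclidean CAT(0) simplicial complex with finitely many shapes whose vertex links are joins of a spherical building and a finite complex. This includes the Davis realization [26] of any building of finite rank, of any type and thickness. At the vertex corresponding to a spherical residue, the smaller residues give the spherical building and the finitely many larger ones give the finite complex.

## 4. Conclusion

For compact-valued mappings with a common solution and the endpoint condition, spirals are the only obstruction to strong convergence of (3.1) for all data and selections. This replaces the compactness of the domain in [1, Theorem 3.4] by a necessary and sufficient condition. If the values are also required to be convex, the condition remains sufficient, and we have proved it necessary when finite sets have compact closed convex hulls.

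Remote selections allow closed bounded values and need only one solution that is a common endpoint. They give strong convergence in locally finite-dimensional spaces with locally compact branching. For these selections we have an exact criterion in square complexes; in general Hadamard spaces our condition is only sufficient.
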